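\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{mdl}{Model}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\Ystar}{\mathbf{Y}^{*}}
\newcommand{\Yhat}{\widehat{\mathbf{Y}}}
\newcommand{\Atil}{\widetilde{\mathbf{A}}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
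\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}

\title{Exponential error rates of SDP for block models:\\ An elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fei and Chen proved that the error of the standard semidefinite program (SDP) for the
Stochastic Block Model is exponentially small in the signal-to-noise ratio, at all edge
densities and with a growing number of clusters. We give a short, self-contained proof of
their theorem. It treats sparse and dense graphs at once, and it uses no Grothendieck
inequality, no trimming of the graph and no quoted bound on the norm of a random matrix.
The only concentration inequalities needed are those of Markov and Bernstein. There are two
ingredients: (i) a count of weighted trees, which shows that the symmetrized noise is
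dominated by a diagonal matrix built from its own degrees, and (ii) a single union bound on
one scalar score per node.
\end{abstract}

\section{Introduction}

This paper is about the accuracy of semidefinite programming in the Stochastic Block Model
(SBM) \cite{HLL}. There are $n$ nodes, divided into $k$ hidden clusters of the same size.
Edges appear independently, with probability $p$ inside a cluster and probability $q<p$
between clusters. From the adjacency matrix $\A$ one wants to recover the \emph{cluster
matrix} $\Ystar\in\{0,1\}^{n\times n}$, whose $(i,j)$ entry is $1$ exactly when $i$ and $j$
share a cluster. The usual relaxation is
\begin{equation}\label{eq:sdp}
\Yhat\in\operatorname*{arg\,max}_{\Y\in\mathcal F}\ \ip{\Y}{\A-\tfrac{p+q}{2}\J},
\qquad
\mathcal F:=\{\Y\succeq0:\ 0\le Y_{ij}\le1,\ Y_{ii}=1\ \text{for all }i,j\},
\end{equation}
where $\J$ is the all-one matrix.

Gu\'edon and Vershynin \cite{GV} used Grothendieck's inequality to bound the error of such
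programs by an inverse power of the signal-to-noise ratio $\mathrm{SNR}\asymp(p-q)^2/p$.
Fei and Chen \cite{FC} then showed that the decay is exponential: if
$\mathrm{SNR}\gtrsim k^2/n$, then with high probability
\begin{equation}\label{eq:informal}
\frac{\|\Yhat-\Ystar\|_1}{\|\Ystar\|_1}\lesssim
\exp\Big[-\Omega\Big(\mathrm{SNR}\cdot\frac nk\Big)\Big].
\end{equation}
Their proof has separate branches for dense and sparse graphs, and each branch rests on a
substantial theorem about random matrices.

We prove \eqref{eq:informal} from first principles, in its full range of parameters
(Theorem~\ref{thm:main}). The whole argument, including the random matrix estimate, is in
Section~\ref{sec:proof}. The bounds of \cite{FC} for explicit clusterings and for
heterogeneous edge probabilities follow in a few more lines
(Theorems~\ref{thm:cluster} and~\ref{thm:robust}).

\subsection{Technical highlights}

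We work with $\X=\A-\A'$, where $\A'$ is an independent copy of $\A$. This is a graph with
random signs on its edges. Let $d_i$ be its degrees and let $d=2pn$. In a sparse graph,
nodes of high degree push $\op{\X}$ far above $\sqrt d$. We therefore compare $\X$ with a
diagonal matrix that adapts to these nodes:
\begin{equation}\label{eq:dom}
\X\preceq O(d^{-1/2})\cdot\operatorname{diag}(d+d_1,\dots,d+d_n).
\end{equation}
The first ingredient is a short proof of \eqref{eq:dom} by the trace method
(Proposition~\ref{prop:dom}). The laborious part of that method is usually the encoding of
closed walks. We avoid it by bounding all walks on a given edge set together, through the
norm of a weighted spanning tree. The weights make this norm at most $2$, and their cost is
cancelled by the factorials that arise in counting trees.

The second ingredient uses the fact that $\Yhat-\Ystar$ vanishes on the diagonal, so that
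the right side of \eqref{eq:dom} can be subtracted from the noise at no cost. The effect of
the noise is then bounded by one score per node (Proposition~\ref{prop:det}). A node has a
large score if its degree is high or if its signed edges into some cluster are unbalanced.
One union bound handles both possibilities (Proposition~\ref{prop:score}).

\subsection{Related work}

From \cite{FC} we keep the basic optimality inequality, the projection onto the column space
of $\Ystar$, and the idea that the largest order statistics determine the rate. Chr\'etien,
Cucuringu, Lecu\'e and Neirac \cite{CCLN} observed that this analysis can be carried out at
a single scale. In later work on two clusters, Fei and Chen \cite{FC2} used a diagonal dual
certificate to bound the error, stated the bound for every feasible matrix that does as well
as $\Ystar$, and deduced robustness from that form of the statement. We borrow all three
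ideas. Guo, Fang and Lu \cite{GFL} developed the certificate approach for logarithmically
many clusters. Symmetrization by an independent copy is classical.

Inequality \eqref{eq:dom} belongs to a known family of results stating that a sparse random
graph concentrates once its degrees are regularized; see Feige and Ofek \cite{FO} and Le,
Levina and Vershynin \cite{LLV}, and compare Seginer \cite{Seg}. Applying the trace method
after normalizing by $d+d_i$ is an idea of Hsieh, Kothari and Mohanty \cite{HKM}. The
closest argument to our proof of \eqref{eq:dom} that we know of is that of Schmidhuber and
Hastings \cite{SH}, who bound normalized random Kikuchi matrices with no logarithmic loss.
As we do, they compare true degrees with the degrees exposed by the walk, and they gain a
small factor when a new edge reuses old vertices. They charge the walk step by step, whereas
we use the weighted tree. Spanning trees also appear, in a different way, in the moment
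bounds of Lata{\l}a, van Handel and Youssef \cite{LvHY}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\ind\{\cdot\}$ for an indicator and $\I$ for the identity
matrix. For a matrix $\M$, $\M_{i\bullet}$ is its $i$-th row,
$\|\M\|_1=\sum_{i,j}|M_{ij}|$, and $\op{\M}$ is its spectral norm. The inner product is
$\ip{\M}{\M'}=\Tr(\M^\top\M')$, and $\M\preceq\M'$ means that $\M'-\M$ is positive
semidefinite. Logarithms are natural, and $0^0=1$.

\section{Problem setup}

\subsection{The Stochastic Block Model}

Let $n\ge4$ and $2\le k<n$. The clusters $\mathcal C_1,\dots,\mathcal C_k$ partition $[n]$
and have size $\ell:=n/k$, so $\|\Ystar\|_1=n\ell$. Node $i$ lies in cluster
$\sigma^*_i\in[k]$.

\begin{mdl}[Standard Stochastic Block Model]\label{mdl:sbm}
Let $0\le q<p\le1$. The matrix $\A$ is symmetric, and its entries $A_{ij}$, $i<j$, are
independent Bernoulli variables, of mean $p$ when $Y^*_{ij}=1$ and of mean $q$ otherwise.
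\end{mdl}

The diagonal of $\A$ does not affect the SDP, and we set it to zero. We use two measures of
the SNR,
\[
s_0:=\frac{(p-q)^2}{p}
\qquad\text{and}\qquad
s:=\frac{(p-q)^2}{\frac1kp+(1-\frac1k)q}.
\]
The results of \cite{FC} are stated in terms of $s$, under the standing assumption that
$q\ge c_0p$ for a universal constant $c_0\in(0,1)$. In that case $s_0\ge c_0s$.

\subsection{Semidefinite programming relaxation}

Besides \eqref{eq:sdp}, Fei and Chen consider maximizing $\ip{\Y}{\A}$ over those
$\Y\in\mathcal F$ with $\ip{\Y}{\J}=n\ell$, or with all row sums equal to $\ell$. The matrix
$\Ystar$ is feasible for all these programs, and in the last two $\ip{\Y}{\J}$ is constant.
Hence every optimal solution of any of them belongs to
\[
\mathcal Y(\A):=\Big\{\Y\in\mathcal F:\ \ip{\Y-\Ystar}{\A-\tfrac{p+q}2\J}\ge0\Big\}.
\]

\subsection{Explicit clustering by $k$-medians}

Given $\Yhat$, the $k$-medians problem asks for labels $\sigma\in[k]^n$ and centers
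$\mathbf z_1,\dots,\mathbf z_k$, chosen among the rows of $\Yhat$, that minimize
$\sum_i\|\Yhat_{i\bullet}-\mathbf z_{\sigma_i}\|_1$. Let $\widehat\sigma$ be the labels of
any solution whose cost is within a factor $20/3$ of the minimum; one can be found in
polynomial time \cite{CGTS}. We write $\err(\widehat\sigma,\sigma^*)$ for the fraction of
nodes on which $\widehat\sigma$ and $\sigma^*$ differ, after the best permutation of the
labels.

\section{Main results}

\subsection{Error rates under standard SBM}

The constants below are explicit so that the proof is easy to check. They are far from
optimal.

\begin{thm}[Exponential Error Rate]\label{thm:main}
In Model~\ref{mdl:sbm}, suppose that $s_0\ge10^{10}k^2/n$, and put $L:=10^{-6}s_0n/k$. With
probability at least $1-n^{-2}$, every $\Yhat\in\mathcal Y(\A)$ satisfies
\[
\|\Yhat-\Ystar\|_1\le2n\lfloor ne^{-L}\rfloor
\qquad\text{and}\qquad
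\frac{\|\Yhat-\Ystar\|_1}{\|\Ystar\|_1}\le e^{-L/2}.
\]
\end{thm}

\begin{thm}[Clustering Error]\label{thm:cluster}
Under the same hypothesis and on the same event,
$\err(\widehat\sigma,\sigma^*)\le15e^{-L/2}$.
\end{thm}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and
Theorem~\ref{thm:cluster} in Appendix~\ref{app:cluster}.

\subsubsection{Consequences}

Assume $q\ge c_0p$, and set $C_s=10^{10}/c_0$ and $C_e=2\cdot10^6/c_0$. Since
$s_0\ge c_0s$, Theorem~\ref{thm:main} shows that if $s\ge C_sk^2/n$, then
\[
\frac{\|\Yhat-\Ystar\|_1}{\|\Ystar\|_1}\le\exp\Big[-\frac{sn}{C_ek}\Big]
\]
with probability at least $1-n^{-2}$. This is \cite[Theorem~1]{FC}, with the failure
probability reduced from $7/n+7e^{-\Omega(\sqrt n)}$ to $n^{-2}$. In the same way,
Theorem~\ref{thm:cluster} gives \cite[Theorem~2]{FC}. If moreover $L>\log n$, the first
bound in Theorem~\ref{thm:main} says that $\Yhat=\Ystar$ without any rounding, a refinement
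that \cite{FC} mentions in a footnote.

\subsubsection{Comparison with existing proofs}

The proof in \cite{FC} needs a preliminary error bound from Grothendieck's inequality, and
a bound on sums of order statistics that is uniform in the number of terms. For dense graphs
it then invokes the norm bound of Bandeira and van Handel \cite{BvH} and concentration for
convex Lipschitz functions. For sparse graphs it invokes a bound of Feige--Ofek type for the
trimmed graph \cite{CRV}, and analyzes the trimmed edges separately. The simplest treatment
that we know of, \cite{CCLN}, removes the preliminary bound and the uniformity, but it still
relies on the estimates of \cite{FC} for the noise. The proof below needs none of these
steps. One application of Bernstein's inequality and one count of trees replace them.

Other proofs of exponential rates concern different statements. Giraud and Verzelen
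\cite{GVz} analyze the relaxed $K$-means program. The papers \cite{FC2} and \cite{GFL} find
the sharp constant in the exponent, which we do not, but only for $k=2$ and for
$k\asymp\log n$ respectively.

\subsection{Robustness}

\begin{mdl}[Monotone Adversary]\label{mdl:adv}
A matrix $\A$ is drawn from Model~\ref{mdl:sbm}. An adversary who sees $\A$ may add edges
inside clusters and delete edges between clusters. The resulting matrix $\Atil$ is observed.
\end{mdl}

This contains the heterogeneous model of \cite{FC}, in which edges are independent with
probabilities at least $p$ inside clusters and at most $q$ between them. Indeed, the two
graphs can be coupled by thresholding the same uniform variable for each pair of nodes.

\begin{thm}[Robustness]\label{thm:robust}
In Model~\ref{mdl:adv}, Theorems~\ref{thm:main} and~\ref{thm:cluster} hold with
$\mathcal Y(\Atil)$ in place of $\mathcal Y(\A)$.
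\end{thm}

The proof is in Section~\ref{sec:robust}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Set
\[
\delta:=p-q,\qquad d:=2pn,\qquad K:=500,\qquad \tau:=\frac{\delta\ell}{24},\qquad
m:=\lfloor ne^{-L}\rfloor+1\in[n].
\]
The hypothesis says that $\delta^2\ell/p\ge10^{10}k$, or equivalently that
$\delta\ell\ge10^5\sqrt{d/2}$. Therefore
\begin{equation}\label{eq:params}
p\ell\ge\delta\ell\ge10^{10},\qquad L\ge10^4k,\qquad \tau\ge4K\sqrt d .
\end{equation}
Since $2n^2e^{-L}/\|\Ystar\|_1=2ke^{-L}\le e^{-L/2}$, only the first bound of the theorem
needs proof. That bound reads $\|\Yhat-\Ystar\|_1\le2n(m-1)$.

For $\Y\in\mathcal F$ write $\Del:=\Y-\Ystar$ and $\gamma:=\|\Del\|_1$. The entries of
$\Del$ lie in $[-1,0]$ inside clusters, lie in $[0,1]$ between clusters, and vanish on the
diagonal. Hence $\ip{\Del}{\E\A-\frac{p+q}2\J}=-\delta\gamma/2$, which gives the basic
inequality
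\begin{equation}\label{eq:basic}
\ip{\Del}{\A-\E\A}\ge\frac{\delta\gamma}2\qquad\text{for all }\Y\in\mathcal Y(\A).
\end{equation}

Let $\A'$ be an independent copy of $\A$, and let $\X:=\A-\A'$. The nonzero entries of $\X$
form a graph $G$ whose edges appear independently, each with probability at most $2p=d/n$.
Given $G$, the entries of $\X$ on its edges are independent uniform signs. Let
$d_i:=\sum_j|X_{ij}|$ be the degrees of $G$. Define a diagonal matrix $\D$ and the
\emph{scores} $R_i$ by
\[
D_{ii}:=\frac{K(d+d_i)}{\sqrt d},\qquad
R_i:=D_{ii}+\max_{a\in[k]}\Big|\sum_{j\in\mathcal C_a}X_{ij}\Big| .
\]
We need two probabilistic statements and one deterministic statement.

\begin{prop}\label{prop:dom}
With probability at least $1-n^{-3}$, we have $\X\preceq\D$.
\end{prop}

\begin{prop}\label{prop:score}
With probability at least $1-n^{-3}$, we have $\sum_{i\in S}R_i\le m\tau$ for every set $S$
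of $m$ nodes.
\end{prop}

\begin{prop}\label{prop:det}
Let $\mathcal E$ be the event that both conclusions above hold. On $\mathcal E$,
\[
\ip{\Del}{\X}\le\frac\delta8\big(\gamma+2n(m-1)\big)\qquad\text{for all }\Y\in\mathcal F .
\]
\end{prop}

Let us deduce the theorem. Call a value of $\A$ \emph{bad} if some $\Y\in\mathcal Y(\A)$ has
$\gamma>2n(m-1)$. Fix a bad value and such a $\Y$, so that only $\A'$ is random. By
Proposition~\ref{prop:det}, $\ip{\Del}{\X}\le\delta\gamma/4$ on $\mathcal E$. Off
$\mathcal E$ we still have $\ip{\Del}{\X}\le\gamma$, because $|X_{ij}|\le1$. Since
$\E[\X\mid\A]=\A-\E\A$, inequality \eqref{eq:basic} gives
\[
\frac{\delta\gamma}2\le\E\big[\ip{\Del}{\X}\bigm|\A\big]
\le\frac{\delta\gamma}4+\gamma\,\Prob(\mathcal E^c\mid\A).
\]
As $\gamma>0$, every bad value satisfies $\Prob(\mathcal E^c\mid\A)\ge\delta/4\ge2/n$, the
last step by \eqref{eq:params}. Averaging over $\A$,
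\[
\frac2n\,\Prob(\A\text{ is bad})\le\Prob(\mathcal E^c)\le2n^{-3}.
\]
So $\A$ is bad with probability at most $n^{-2}$, as claimed. It remains to prove the three
propositions.

\subsection{Proof of Proposition~\ref{prop:dom}}

Let $\N:=K\D^{-1/2}\X\D^{-1/2}$. It suffices to show that $\op{\N}\le K$ with the stated
probability. The magnitudes $|N_{ij}|$ depend only on $G$, and for each edge $ij$ of $G$,
\begin{equation}\label{eq:entries}
N_{ij}^2=\frac{d}{(d+d_i)(d+d_j)}\le\min\Big\{\frac1d,\frac1{d_i}\Big\}\le1 .
\end{equation}

Put $r:=\lceil\log n\rceil\ge2$. Expand $\Tr\N^{2r}$ as a sum, over closed walks of length
$2r$ in the complete graph on $[n]$, of the product of the entries of $\N$ along the walk.
Because of the random signs, a walk contributes to the expectation only if it uses each of
its edges an even number of times. Group these even walks by their starting node $o$ and
their edge set $H$. The graph $H$ is connected and has at most $r$ edges.

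\paragraph{Bounding one group.}
For each pair $(o,H)$ fix a spanning tree $T$ of $H$, rooted at $o$. Let $c_i$ be the number
of children of node $i$ in $T$, and let $x:=|H\setminus T|$. Define a deterministic
symmetric matrix $\B$, supported on the edges $f\in H$, by
\[
B_f:=\begin{cases}
c_i^{-1/2}&\text{if $f$ joins a node $i$ to one of its children},\\
1&\text{if }f\in H\setminus T.
\end{cases}
\]
The tree part of $\B$ is $\Q+\Q^\top$, where $Q_{ij}=c_i^{-1/2}$ if $j$ is a child of $i$
and $Q_{ij}=0$ otherwise. The nonzero rows of $\Q$ are unit vectors with disjoint supports,
so $\op{\Q}\le1$. Each remaining edge adds a matrix of norm $1$. Thus $\op{\B}\le2+x$.

The product along a walk in the group is zero unless $H\subseteq G$, an event of probability
at most $(d/n)^{|H|}$. On that event $c_i\le d_i$, so \eqref{eq:entries} gives both
$N_f^2\le1/d$ and $|N_f|\le B_f$ for every $f\in H$. Suppose that the walk uses the edge $f$
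exactly $t_f\ge2$ times. Apply the first bound to two of these steps and the second bound to
the others:
\[
\E\prod_{f\in H}N_f^{t_f}
\le\Big(\frac dn\Big)^{|H|}\prod_{f\in H}\frac{B_f^{t_f-2}}{d}
=n^{-x}\prod_i\Big(\frac{c_i}n\Big)^{c_i}\prod_{f\in H}B_f^{t_f}.
\]
Since $\B$ has nonnegative entries, the sum of the last product over the walks in the group
is at most $(\B^{2r})_{oo}\le(2+x)^{2r}$.

\paragraph{Summing over the groups.}
The pair $(o,H)$ is determined by the rooted tree $T$ and the $x$ remaining edges. The tree
has at most $r+1$ nodes, hence at most $r^2$ pairs of nodes, so there are at most
$r^{2x}/x!$ choices for these edges. Therefore
\begin{equation}\label{eq:product}
\E\Tr\N^{2r}\le
\bigg[\sum_T\prod_i\Big(\frac{c_i}n\Big)^{c_i}\bigg]\cdot
\bigg[\sum_{x\ge0}\frac{(r^2/n)^x}{x!}\,(2+x)^{2r}\bigg],
\end{equation}
where $T$ ranges over rooted trees with nodes in $[n]$ and at most $r$ edges.

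Such a tree is determined by its root and by the sets of children of its first $r$ nodes in
breadth-first order. (Order siblings by label, and pad the list with empty sets if needed.)
The sizes $h_1,\dots,h_r$ of these sets have sum at most $r$, which leaves
$\binom{2r}r\le4^r$ possible size sequences. Since $\binom nh(h/n)^h\le h^h/h!\le e^h$, the
trees with a given size sequence contribute at most
\[
n\prod_{j=1}^r\binom n{h_j}\Big(\frac{h_j}n\Big)^{h_j}\le ne^r\le e^{2r}.
\]
So the first bracket in \eqref{eq:product} is at most $(4e^2)^r$.

Since $2+x\le4e^{x/4}$, the second bracket is at most $16^r\exp(r^2e^{r/2}/n)$. As
$n\ge e^{r-1}$, we have $r^2e^{r/2}/n\le r^2e^{1-r/2}\le16/e\le3r$. So the second bracket is
at most $(16e^3)^r$. Finally $\op{\N}^{2r}\le\Tr\N^{2r}$ and $K\ge8e^4$, so Markov's
inequality gives
\[
\Prob\big(\op{\N}>K\big)\le\Big(\frac{64e^5}{K^2}\Big)^r\le e^{-3r}\le n^{-3}.
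\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:score}}

We use Bernstein's inequality in the following form \cite[Section~2.7]{BLM}. If $V$ is a sum
of independent random variables, each at most $b$, whose second moments add up to at most
$v$, then for all $t>0$,
\[
\Prob(V\ge\E V+t)\le\exp\Big[-\frac{t^2}{2v+2bt/3}\Big].
\]

Put $\eta:=K/\sqrt d$, so that $D_{ii}=K\sqrt d+\eta\sum_j|X_{ij}|$. By \eqref{eq:params},
$\eta\le1$. Fix a set $S$ of $m$ nodes, and for each $i\in S$ fix a cluster index
$a_i\in[k]$ and a sign $\varepsilon_i$. Define
\[
U_{ij}:=\eta|X_{ij}|+\varepsilon_i\,\ind\{j\in\mathcal C_{a_i}\}X_{ij}\quad(i\in S),
\qquad U_{ij}:=0\quad(i\notin S),
\qquad V:=\sum_{i,j}U_{ij}.
\]
Then $\sum_{i\in S}R_i$ is the maximum of $mK\sqrt d+V$ over the indices and signs. Also
$\E V\le m\eta d=mK\sqrt d$, and $2K\sqrt d\le\tau/2$ by \eqref{eq:params}. So
$\sum_{i\in S}R_i>m\tau$ forces $V>\E V+m\tau/2$ for some choice of indices and signs.

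Now $V=\sum_{i<j}(U_{ij}+U_{ji})$ is a sum of independent variables, each at most $4$. Since
$\E\big[X_{ij}|X_{ij}|\big]=0$ and $\E X_{ij}^2\le2p$, their second moments add up to at
most
\[
2\sum_{i,j}\E U_{ij}^2\le4pm(n\eta^2+\ell)=m(2K^2+4p\ell)\le5mp\ell .
\]
Using $\tau=\delta\ell/24\le p\ell/24$ and $\delta^2\ell/p=10^6L$, we obtain
\[
\Prob\Big(V\ge\E V+\frac{m\tau}2\Big)
\le\exp\Big[-\frac{(m\delta\ell/48)^2}{11\,mp\ell}\Big]\le e^{-5mL}.
\]
Because $m\ge ne^{-L}$ and $L\ge10^4k$, the number of choices of $S$, indices and signs is
\[
\binom nm(2k)^m\le\Big(\frac{2ekn}m\Big)^m\le(2ek\,e^L)^m\le e^{2mL}.
\]
The failure probability is therefore at most $e^{-3mL}$. This is at most $n^{-3}$, since
$mL\ge L+(m-1)\ge L+\log m\ge\log n$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:det}}

Let $\Pm:=\Ystar/\ell$ be the matrix that averages over each cluster. It is symmetric and
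doubly stochastic, and $(\I-\Pm)\Ystar=0$. Hence
\[
\Z:=(\I-\Pm)\Del(\I-\Pm)=(\I-\Pm)\Y(\I-\Pm)\succeq0 .
\]
On $\mathcal E$ we have $\X-\D\preceq0$, and so $\ip{\Z}{\X-\D}\le0$. Since $\Del$ has zero
diagonal,
\[
\ip{\Del}{\X}=\ip{\Del}{\X-\D}\le\ip{\Del-\Z}{\X-\D}=\ip{(2\I-\Pm)\Del}{(\X-\D)\Pm}.
\]
The last step uses $\Del-\Z=\Pm\Del+\Del\Pm-\Pm\Del\Pm$ and the symmetry of $\Del$, $\Pm$
and $\X-\D$.

Each entry in row $i$ of $(\X-\D)\Pm$ is the average of row $i$ of $\X-\D$ over one cluster,
so its absolute value is at most $R_i/\ell$. Let $w_i$ be the $\ell_1$ norm of row $i$ of
$(2\I-\Pm)\Del$. As $\Pm$ is doubly stochastic and $|\Delta_{ij}|\le1$, we have $w_i\le3n$
and $\sum_iw_i\le3\gamma$.

Number the nodes so that $R_1\ge\dots\ge R_n\ge0$. On $\mathcal E$ we have
$R_1+\dots+R_m\le m\tau$. This gives $R_i\le\tau$ for all $i\ge m$. It also gives
$\sum_{i<m}R_i\le2(m-1)\tau$, because the sum is empty if $m=1$, and $m\le2(m-1)$ otherwise.
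Therefore
\[
\ip{\Del}{\X}\le\frac1\ell\sum_iw_iR_i
\le\frac{3n\cdot2(m-1)\tau+3\gamma\tau}{\ell}
=\frac\delta8\big(\gamma+2n(m-1)\big).
\]
This proves the proposition and completes the proof of Theorem~\ref{thm:main}.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:robust}}\label{sec:robust}

We argue as in \cite{FC2}. For $\Y\in\mathcal F$, the matrix $\Y-\Ystar$ is nonpositive
wherever the adversary may add an edge, and nonnegative wherever the adversary may delete
one. Thus $\langle\Y-\Ystar,\Atil\rangle\le\langle\Y-\Ystar,\A\rangle$, and so
$\mathcal Y(\Atil)\subseteq\mathcal Y(\A)$. Theorems~\ref{thm:main} and~\ref{thm:cluster}
apply to every element of the larger set. \hfill$\square$

\appendix

\section{Proof of Theorem~\ref{thm:cluster}}\label{app:cluster}

This is the rounding argument of \cite{CLX,FC}, shortened by using that
$\gamma=\|\Yhat-\Ystar\|_1\le n\ell e^{-L/2}$ is already known to be small. Take the true
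labels, and take as the center of each cluster the row $\Yhat_{i\bullet}$ in that cluster
that minimizes $\|\Yhat_{i\bullet}-\Ystar_{i\bullet}\|_1$. By the triangle inequality this
solution costs at most $2\gamma$. Hence the approximate solution satisfies
\[
\sum_i\|\mathbf z_{\widehat\sigma_i}-\Ystar_{i\bullet}\|_1
\le\tfrac{20}3\cdot2\gamma+\gamma\le15\gamma .
\]
Call node $i$ \emph{good} if its term in this sum is less than $\ell$. At most
$15\gamma/\ell\le15ne^{-L/2}$ nodes fail to be good. This number is less than $\ell$ by
\eqref{eq:params}, so every cluster contains a good node. Rows of $\Ystar$ from different
clusters are at $\ell_1$ distance $2\ell$, so good nodes from different clusters have
different labels. As there are only $k$ labels, the good nodes of each cluster share one
label. After a permutation of the labels, every good node is therefore labeled correctly.
\hfill$\square$

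\end{document}
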